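# The Price of Ignoring Context in Monte Carlo Tree Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Monte Carlo tree search algorithms such as UCT choose each simulation by walking down the tree, with every node picking a child from what has been seen in its own subtree. Hay and Russell (2011) observed that an optimal metareasoner must also consult the node's *context*, that is, the rest of the tree. We show that the worst-case price of ignoring context is quasi-polynomial.

We work with Bayesian game trees that have independent subtrees, max, min and chance nodes, and rewards on moves. Node expansions are charged for, and the reasoning that selects them is not. Suppose that the depth and the number of root actions are at most $B$, that the root actions have utilities in $[0,1]$, and that interior values have magnitude at most $2^B$. Then every policy using $B$ expected expansions is matched, to within $1/B$ in expected utility, by a context-free policy using $B^{O(\log B\,\log\log B)}$, whatever the branching factor. Conversely, on some two-player games in this class every context-free policy needs $B^{\Omega(\log B/\log\log B)}$, even if it knows the prior. These games have large interior stakes and some unobservable leaves. When all leaves are observable, context-free policies can still need $B^{\Omega(\sqrt{\log B})}$ expansions to improve appreciably on guessing.

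## 1 Introduction

An agent that plans by looking ahead can examine only a small part of its possible futures, so it must decide which part. Decision-theoretic *metareasoning* treats this as a decision problem in its own right, in which a computation is worth the improvement it is expected to bring to the final choice of action (Matheson, 1968; Russell and Wefald, 1991). For game trees, Baum and Smith (1997) turned this idea into a practical method by scoring each leaf according to its effect at the root.

*Monte Carlo tree search* (MCTS) is usually organized differently. In UCT (Kocsis and Szepesvári, 2006), each node runs its own selection rule on the simulations that have passed through it. Hay and Russell (2011) raised several objections to UCT. One is that its rule comes from bandit theory, which addresses the wrong problem. Another is that the rule at a node ignores everything outside that node's subtree, although, as they showed by example, this context can change which computation is optimal. Among their proposed remedies was a better rule to be dropped into the same recursive architecture. Later work replaced the rule at the root and kept UCT below it (Tolpin and Shimony, 2012; Hay et al., 2012).

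This leaves open how good the architecture itself can be. The known lower bounds for UCT and AlphaZero (Coquelin and Munos, 2007; Orseau and Munos, 2024) exploit particular exploration formulas. Knuth and Moore (1975) compared alpha-beta search with and without deep cutoffs, which again concerns particular algorithms. The closest general theory is that of bandit superprocesses (Whittle, 1980), where the *commitment gap* measures the loss from fixing each alternative's inspection policy in advance. That gap is bounded by a constant in several selection problems (Chawla et al., 2024, 2025). MCTS, however, makes such a commitment at every level of a tree, and a constant loss per level would be exponential in the depth.

Call a policy *context-free* if, below the root, each node selects a child using only the history of its own subtree. We compare context-free policies with unrestricted ones in Bayesian models with independent subtrees, counting only node expansions. The model has depth $d$, has $k$ root actions with utilities in $[0,1]$, and has all node values in $[-R,R]$.

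- **Ignoring context costs at most a quasi-polynomial.** One context-free rule achieves, up to an additive $c$, the net value of optimal metareasoning at cost $c$ per expansion. It uses $k\,(d\log R/c)^{O(\log(1/c)\log\log(1/c))}$ expected expansions, for any branching factor and any mixture of max, min and chance nodes (Theorem 1).
- **This is nearly tight.** There are two-player games with $d\le B$ in which matching a $B$-expansion policy to within $1/B$ takes every context-free policy $B^{\Omega(\log B/\log\log B)}$ expansions (Theorem 2). These games use rewards on moves, unobservable leaves, and $R$ quasi-polynomial in $B$.
- **The loss need not be a matter of fine accuracy.** There are two-player games with rewards on moves and fully observable leaves in which $B$ expansions find the better of two actions with probability $1-o(1)$. Context-free policies with $B^{\Omega(\sqrt{\log B})}$ expansions find it with probability at most $1/2+o(1)$ (Theorem 3).

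Thus no drop-in replacement for UCT's selection rule is within a polynomial of optimal metareasoning on all games of this kind.

Section 2 defines tree models and context-free policies. Section 3 represents contexts as monotone functions and proves two general facts about them. Section 4 constructs the context-free rule, and Section 5 proves the lower bounds. Section 6 discusses what the results mean for the design of MCTS algorithms.

## 2 Monte Carlo tree search

### 2.1 Tree models

We use a metalevel probability model in which each computation expands one node.

**Definition 1.** A **tree model** consists of a countable set of node *types* and $k$ *action nodes* $a_1,\dots,a_k$ of given types. Each node $v$ has a value $X_v$, and each type is closed or open.

- A **closed** type specifies a distribution for $X_v$, and no computation reveals more. A terminal position is the case of a point mass.
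- An **open** type specifies a discrete distribution over *expansions*. An expansion gives a nonempty finite list of children $u$, with their types and rewards $r_u$. It also says whether $X_v$ is the maximum, the minimum, or a given weighted average of the numbers $r_u+X_u$.

All draws are independent given the types. The forest has at most $d$ generations, every $|X_v|$ is at most $R$, where $R\ge2$, and the utilities $U_i=X_{a_i}$ lie in $[0,1]$.

A **state** is the part of the forest revealed so far, and its **frontier** is the set of revealed nodes that have not been expanded. Given the state, the subtrees at the frontier nodes are independent, with laws determined by their types.

A **policy** $\pi$ expands open frontier nodes adaptively, stops after $N^\pi$ computations, and chooses an action. Its **decision quality** $D^\pi$ is the expected utility of that action. At cost $c$ per computation, the optimal net value is

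$$V_c^*=\sup_\pi\,\bigl(D^\pi-c\,\mathrm E N^\pi\bigr).$$

**Example 1.** Bernoulli sampling of a position is a chain of nodes with one child each. The type of a node is the current Beta posterior. Expanding it draws one rollout and produces a child whose type is the updated posterior. The chain ends in a closed node when the permitted number of rollouts has been drawn. Such chains can be attached to the leaves of any game tree.

### 2.2 Context-free policies

The **history** of a node $v$ consists of its type and the ordered record of everything that has happened in its subtree: paths taken, expansions revealed and coins tossed.

**Algorithm 1** Context-free search

```
function Search()
    while not Finished(state) do
        Simulate(SelectActionNode(state))
    return BestAction(state)

function Simulate(v)
    if v is on the frontier then
        expand v if it is open
    else
        Simulate(SelectChild(history of v))
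```

**Definition 2.** A policy is **context-free** if it has the form of Algorithm 1. Each pass through the loop is one *simulation* and counts as one computation. The four unspecified functions are arbitrary and may depend on the model. They may use fresh coins and a random seed shared by all nodes.

Nothing is restricted at the root. Below it, a node does not see its ancestors, their rewards, or their other descendants.

UCT on a tree is context-free, since its counts and averages are functions of a node's history. So is any variant with another selection formula, backup operator or policy prior computed from that history. A simulation that continues to a terminal position can be split into at most $d$ of ours, with each node repeating its last choice until the path ends. Methods that share statistics between disjoint subtrees are not covered.

The **stream** of $v$ is the sequence of simulations obtained by calling Simulate$(v)$ forever. Whatever happens elsewhere, the simulations that pass through $v$ form an initial segment of its stream.

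## 3 Theory of context

This section uses only independence and the fact that an expanded node's value is a nondecreasing function of its children's values.

### 3.1 Contexts and influence

Hay and Russell model context as an outside option of known utility $u$, which turns a value $x$ into $\max(u,x)$. Deep in a tree the transformation is more complicated, but it is still monotone.

**Definition 3.** A **context** for a node $v$ is a nondecreasing function $g:\mathbb R\to[0,1]$. Its **mean** is $\mathrm E\,g(X_v)$, taken in the current state.

Let $w$ be $v$ or a revealed descendant of $v$. Then $X_v=\Phi(X_w,O)$, where $O$ lists the values of the siblings along the path from $v$ to $w$. The function $\Phi$ is nondecreasing in its first argument, and $O$ is independent of the subtree of $w$. So $g$ induces a context for $w$,

$$g_w(x)=\mathrm E\,g(\Phi(x,O)).$$

**Definition 4.** With $X_w'$ an independent copy of $X_w$, the **influence** of $w$ under $g$ is

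$$I(w,g)=\mathrm E\,|g_w(X_w)-g_w(X_w')|=\mathrm E\,|g(\Phi(X_w,O))-g(\Phi(X_w',O))|. \tag{1}$$

We say that $w$ is **$\theta$-influential on $v$** if $I(w,g)\ge\theta$ for some context $g$ for $v$.

The two expressions in (1) agree because the sign of the difference is fixed by the order of $X_w$ and $X'_w$. Influence is a close relative of the expected step size of Baum and Smith (1997).

Write $\sigma(p)=\sqrt{p(1-p)}$. If $g$ has mean $p$, the following properties hold.

- **(I1)** If $u$ lies on the path from $v$ to $w$, then $g_u$ has mean $p$ and $I(w,g_u)=I(w,g)\le I(u,g)$.
- **(I2)** $I(w,tg)=t\,I(w,g)$ for $t\in[0,1]$, and $I(w,g)=\int_0^1 I(w,\mathbf 1\{g>t\})\,dt$.
- **(I3)** $\mathrm E|g_w(X_w)-p|\le I(w,g)\le2\sigma(p)^2$, and $I(w,g)^2\le2\operatorname{Var}g_w(X_w)$.

The equalities follow from the definitions. The bound $2\sigma(p)^2$ follows from $|x-y|\le x(1-y)+y(1-x)$ on $[0,1]^2$. The other inequalities are instances of Jensen's inequality.

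### 3.2 When it is safe to stop

Small myopic gains do not justify stopping, but small influences do. The next lemma is a form of the inequality of O'Donnell, Saks, Schramm and Servedio (2005), proved by their hybrid argument. Blanc, Lange and Tan (2021) used that inequality to analyze greedy querying by influence, a strategy that looks at the whole state.

**Lemma 1.** *Let $\xi$ have finitely many independent coordinates, and let $f_1,\dots,f_k$ be bounded functions of $\xi$. Let $\mathrm{Inf}_e(f)$ be the expected absolute change in $f$ when coordinate $e$ is resampled. Suppose a randomized procedure inspects coordinates adaptively, inspects $e$ with probability $\delta_e$, and outputs $A\in\{1,\dots,k\}$. Then*

$$\mathrm E f_A(\xi)\le\max_i\mathrm Ef_i(\xi)+\sum_e\delta_e\sum_i\mathrm{Inf}_e(f_i).$$

*Proof.* Let $\xi^t$ be $\xi$ with the first $t$ inspected coordinates replaced by those of an independent copy. Condition on the procedure's coins and its first $t$ observations. Then $\xi^t$ has the original law of $\xi$. If the procedure next inspects $e$, then $\xi^{t+1}$ is $\xi^t$ with $e$ resampled, so

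$$|f_A(\xi^t)-f_A(\xi^{t+1})|\le\sum_i|f_i(\xi^t)-f_i(\xi^{t+1})|$$

has conditional expectation at most $\sum_i\mathrm{Inf}_e(f_i)$. The final hybrid has the law of $\xi$ and is independent of $A$. Summing over $t$ gives the result. □

### 3.3 How many nodes become influential

Influences rise and fall during a search. Even so, few nodes are ever influential.

**Lemma 2.** *Suppose $X_v$ takes at most $m$ values. From any state, and under any way of choosing expansions, the expected number of nodes that are at some time $\theta$-influential on $v$ is at most $d\ln m/\theta^2$.*

*Proof.* Fix one generation of the subtree of $v$. List its nodes that ever become $\theta$-influential as $w_1,w_2,\dots$, in order of the first times $t_1\le t_2\le\cdots$ at which they do so. Put $t_i=\infty$ if there is no $i$th node.

Imagine an observer who watches the search and is also told $X_{w_i}$ at time $t_i$. Let $g$ be a context with $I(w_i,g)\ge\theta$ at that time. The values told earlier lie outside the subtree of $w_i$. They therefore change only the law of $O$ in (1), and leave $X_{w_i}$ independent of $O$. Let $I'$ be the influence computed by the observer just before learning $X_{w_i}$. By the second expression in (1), the expectation of $I'$ given the search so far is $I(w_i,g)\ge\theta$.

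By Pinsker's inequality and (I3), the observer's mutual information between $X_{w_i}$ and $X_v$ is at least $2\operatorname{Var}g_{w_i}(X_{w_i})\ge I'^2$, with all quantities computed under the observer's beliefs. So the $i$th disclosure lowers the observer's expected entropy of $X_v$ by at least $\theta^2\,\mathrm P(t_i<\infty)$.

This entropy starts at no more than $\ln m$, and watching the search cannot raise it in expectation. Hence $\sum_i\mathrm P(t_i<\infty)\le\ln m/\theta^2$. There are at most $d$ generations. □

## 4 Context-free metareasoning

A node that does not know its context must prepare for all contexts. The difficulty is that a child, called on for one purpose, may first do work intended for another, and so may its own children. We put all purposes in a single order so that this diversion can compound only a few times. The idea that at most one child needs its parent's full precision also appears in the quasi-polynomial algorithms of Ehrenfeucht and Haussler (1989) and Parys (2019).

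### 4.1 The selection rule

Fix $0<c\le1/16$. Working up from the closed nodes, recompute each node's value from the rounded values of its children and round it down to a multiple of $c/d$. Each rounded value is a nondecreasing function of the children's rounded values. It lies at most $c$ below the true value, and it belongs to a fixed set of $m\le4Rd/c$ numbers. **Throughout this section $X_v$ denotes the rounded value**, while $U_i$ remains the true utility.

Set $\lambda=\exp(-1/20000)$ and $\zeta=1/50$, so that $\sqrt{1-\lambda^8}\le\zeta$. For $j\in\mathbb Z$, define $p_j$ by $p_j/(1-p_j)=\lambda^{-2j}$, and let $q_j=\min(p_j,1-p_j)$. Let $M$ be the least integer with $\lambda^M\le c$.

**Definition 5.** A **witness** for the integer pair $(\ell,j)$ at $v$ consists of an open frontier node $e$ in the subtree of $v$ and a context $g$ for $v$ of mean $p_j$, such that

$$I(e,g)\ge\lambda^\ell\sigma(p_j).$$

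We call $\ell$ the **level** of the witness. A node is **settled** if it has no witness of level at most $M$.

By (I1), a witness at $v$ induces a witness for the same pair at every node on the path to $e$. By (I3), no witness has negative level, and every witness of level at most $M$ has $\sigma(p_j)\ge\lambda^M/2$. Such a witness therefore satisfies

$$q_j\ge c^2/8\qquad\text{and}\qquad I(e,g)\ge c^2/4. \tag{2}$$

Partition the indices $j$ with $q_j\ge c^2/8$ into **blocks** such that:

- **(B1)** within a block, either all $j\le0$ or all $j>0$;
- **(B2)** distinct members of a block have values of $q_j$ that differ by a factor of at least 2;
- **(B3)** in a block of size $b$, every member has $q_j\le2^{-b}$.

This takes only $O(\log\log(1/c))$ blocks. To see this, for each sign and each integer $a\ge1$ form the cell of indices with $2^{-a-1}<q_j\le2^{-a}$. Cells have bounded size. Put two indices in the same block if they have the same sign, the same $\lfloor\log_2a\rfloor$, the same parity of $a$, and the same position within their cells.

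Order the pairs $(\ell,j)$ with $0\le\ell\le M$ first by increasing level, then by block in a fixed order, and then by increasing $q_j$. The **class** of an unsettled node is the earliest pair for which it has a witness. Its **level** is the level of that pair. Its **rank** records only the level and the block, and we number ranks $1,2,\dots$ in order. There are $O(\log(1/c)\log\log(1/c))$ ranks.

**Algorithm 2** The selection rule

```
function SelectChild(history of v)
    candidates ← children whose subtrees contain the frontier node
                 of some witness for class(v) at v
    return the candidate of earliest class (leftmost in a tie)
```

Let $\pi_c$ be the policy that simulates each action node with this rule until it is settled, and then chooses the action of greatest posterior expected utility.

A node's class depends only on its subtree, so $\pi_c$ is context-free. Every candidate is unsettled and has a class no later than its parent's. Each simulation therefore ends at an open frontier node, and classes never become later along its path.

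### 4.2 Paths of constant rank

We show that a simulation stays relevant to the node it started from for as long as the rank is unchanged. The state is fixed throughout this subsection.

**Lemma 3.** *If $v$ has no witness of level $\ell$, then $I(e,h)\le\lambda^{\ell-1}\sigma(P)$ for every open frontier node $e$ in its subtree and every context $h$ for $v$ of mean $P$.*

*Proof.* If $P\in\{0,1\}$, the influence is zero. Otherwise choose $j$ with $p_j\le P<p_{j+1}$, and put $g=(p_j/P)h$. This context has mean $p_j$, so by (I2),

$$\lambda^\ell>\frac{I(e,g)}{\sigma(p_j)}=\frac{I(e,h)}{\sigma(P)}\sqrt{\frac{p_j(1-P)}{P(1-p_j)}}\ge\lambda\,\frac{I(e,h)}{\sigma(P)}.\qquad\square$$

Let $Q_v$ be the quantile of $X_v$ in its own distribution, with atoms spread out by independent uniform randomization. Then $Q_v$ is uniform on $[0,1]$, and $X_v$ is a nondecreasing function of it. Put $H_v(p)=\mathbf 1\{Q_v>1-p\}$. We say that $v$ and $w$ **agree at $p$** if

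$$\mathrm P\bigl(H_v(p)\ne H_w(p)\bigr)\le6\zeta\,\sigma(p)^2.$$

**Lemma 4.** *Let $(e,g)$ be a witness for $(\ell,j)$ at $v$, and let $w$ be a node of level $\ell$ on the path from $v$ to $e$. Then $v$ and $w$ agree at $p_j$.*

*Proof.* Write $p=p_j$, $\sigma=\sigma(p)$ and $f=g_w(X_w)$. We first show that $f$ is nearly an indicator.

Let $P_t=\mathrm P(f>t)$ and $\nu=\int_0^1\sigma(P_t)\,dt$. The node $w$ has no witness of level $\ell-1$. So (I1), (I2) and Lemma 3 give

$$\lambda^\ell\sigma\le I(e,g_w)\le\lambda^{\ell-2}\nu,$$

that is, $\nu\ge\lambda^2\sigma$.

Take independent uniform $t,t'\in[0,1]$, and put $x=\sqrt{P_t(1-P_{t'})}$ and $y=\sqrt{P_{t'}(1-P_t)}$. Then $\mathrm Ex^2=\mathrm Ey^2=\sigma^2$ and $\mathrm Exy=\nu^2$. By the Cauchy–Schwarz inequality,

$$p-\mathrm Ef^2=\tfrac12\mathrm E|P_t-P_{t'}|=\tfrac12\mathrm E\bigl[|x-y|(x+y)\bigr]\le\sqrt{\sigma^4-\nu^4}\le\zeta\sigma^2. \tag{3}$$

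Now let $G=g(X_v)$. Among $[0,1]$-valued variables of mean $p$, the indicator $H_v(p)$ has the largest inner product with $G$. In particular $\mathrm E[GH_v(p)]\ge\mathrm EG^2$, and likewise $\mathrm E[fH_w(p)]\ge\mathrm Ef^2$. Also $f=\mathrm E[G\mid X_w]$. In the $L^2$ norm, therefore,

$$\|H_v(p)-G\|^2\le p-\mathrm EG^2,\qquad\|G-f\|^2=\mathrm EG^2-\mathrm Ef^2,\qquad\|f-H_w(p)\|^2\le p-\mathrm Ef^2.$$

By (3), these three terms sum to at most $2\zeta\sigma^2$. Hence $\|H_v(p)-H_w(p)\|^2\le6\zeta\sigma^2$. □

**Lemma 5.** *Let $\theta=c^4/128$. Follow Algorithm 2 down from an unsettled node $v$, and let $z$ be the last node on the path with the same rank as $v$. Then $z$ is $\theta$-influential on $v$. If the path continues to a child $y$ of $z$, then $y$ is $\theta$-influential on $z$.*

*Proof.* The second claim follows from (I1) and (2), as does the first when $z=v$. So assume $z\ne v$, and let $\ell$ be their common level.

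*Witnesses persist while the class is constant.* Suppose the path moves from $x$ to a child of the same class $(\ell,j)$. This child has the earliest class among the candidates, so all candidates have class $(\ell,j)$. By Lemma 4, each of them agrees with $x$ at $p_j$. Two distinct candidates $u,u'$ would then satisfy

$$\mathrm P\bigl(H_u(p_j)\ne H_{u'}(p_j)\bigr)\le12\zeta\,\sigma(p_j)^2.$$

But they are independent, so this probability equals $2\sigma(p_j)^2$, a contradiction. There is thus only one candidate, and every witness for $(\ell,j)$ at $x$ passes into it.

*Successive classes are linked.* We treat a block with $j\le0$. For a block with $j>0$, replace $Q$, $H$ and $p$ by $1-Q$, $1-H$ and $1-p$ in the rest of the proof, and replace the final function $g$ by $1-g$.

Let the path from $v$ to $z$ meet $b$ classes, with means $P_1>\dots>P_b$. Let $y_i$ be its first node in the $i$th class, and put $y_{b+1}=z$. By (B2) and (B3), $P_{i+1}\le P_i/2$ and $P_1\le2^{-b}$.

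Let $x$ be the last node in the $i$th class. A witness for that class at $y_i$ persists down to $x$, so $y_i$ and $x$ agree at $P_i$ by Lemma 4. If $i=b$, then $x=y_{i+1}$. If $i<b$, then $y_{i+1}$ is a candidate of $x$ and has level $\ell$, so $x$ and $y_{i+1}$ also agree at $P_i$. In either case $H_{y_i}(P_i)$ and $H_{y_{i+1}}(P_i)$ differ with probability at most $12\zeta P_i$. They have the same mean, so

$$\mathrm P\bigl(Q_{y_{i+1}}>1-P_i,\ Q_{y_i}\le1-P_i\bigr)\le6\zeta P_i.$$

The function $t\mapsto\mathrm P(Q_{y_i}\le1-P_i\mid Q_{y_{i+1}}=t)$ is nonincreasing, and its integral over $(1-P_i,\,1-P_i/2)$ is at most $6\zeta P_i$. Consequently

$$\mathrm P(Q_{y_i}>1-P_i\mid Q_{y_{i+1}}=t)\ge1-12\zeta>\tfrac34\qquad\text{for }t>1-P_i/2. \tag{4}$$

*The links compose.* The variables $Q_{y_{b+1}},\dots,Q_{y_1}$ form a Markov chain. Since $P_{i+1}\le P_i/2$, we can apply (4) repeatedly. On the event $Q_z>1-P_b/2$, this gives

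$$\mathrm E[H_v(P_1)\mid Q_z]\ge(3/4)^b\ge\tfrac32P_1.$$

Define the context $g$ by $g(X_v)=\mathrm E[H_v(P_1)\mid X_v]$. Then $g_z(X_z)=\mathrm E[H_v(P_1)\mid Q_z]$ has mean $P_1$, and it exceeds its mean by at least $P_1/2$ with probability at least $P_b/2$. By (I3) and (2), $I(z,g)\ge P_1P_b/2\ge\theta$. □

### 4.3 Comparison with the optimal policy

**Theorem 1.** *For every tree model and every $0<c\le1/16$, the context-free policy $\pi_c$ satisfies*

$$D^{\pi_c}\ge V_c^*-c\qquad\text{and}\qquad\mathrm EN^{\pi_c}\le k\left(\frac{d\log_2R}{c}\right)^{O(\log(1/c)\,\log\log(1/c))},$$

*where the implied constant is absolute.*

*Proof. Number of computations.* Suppose a node $v$ is simulated until it is settled. Let $T_r$ be the supremum, over nodes and starting states, of the expected number of these simulations that begin while $v$ has rank at most $r$. Put $T_0=0$ and $\Lambda=d\ln(4Rd/c)/\theta^2$.

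Charge each such simulation to the node $z$ of Lemma 5. At that moment $z$ is $\theta$-influential on $v$. By Lemma 2, the expected number of nodes that ever become so is at most $\Lambda$.

Fix such a node $z$, and condition on the search up to the first time it is $\theta$-influential on $v$. At most one simulation expands $z$ itself. Every other simulation charged to $z$ enters a child $y$ that is then $\theta$-influential on $z$ and has rank at most $r-1$. By Lemma 2 again, the expected number of children that are $\theta$-influential on $z$ from this time on is at most $\Lambda$.

For each such $y$, condition on the search up to the first of those times. The later simulations through $y$ form an initial segment of the run that simulates $y$ until it is settled. So in expectation at most $T_{r-1}$ of them find $y$ at rank at most $r-1$. Altogether,

$$T_r\le\Lambda(1+\Lambda T_{r-1}),\qquad\text{and hence}\qquad T_r\le(2\Lambda^2)^r.$$

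Take $r$ to be the number of ranks and sum over the $k$ action nodes. This gives the stated bound, and shows that $\pi_c$ stops almost surely.

*Decision quality.* Let $S$ be the final state. Let $g$ be truncation to $[0,1]$, and put $f_i=g(X_{a_i})$, so that $U_i-c\le f_i\le U_i$. Every action node is settled in $S$. By Lemma 3, each open frontier node therefore has influence at most $\lambda^{M-1}/2\le c$ on its own $f_i$. It has no influence on the others.

Run any policy $\pi'$ from the initial state on the same forest, and condition on $S$. We may regard $\pi'$ as a procedure that inspects the independent subtrees at the frontier of $S$. It inspects only open ones, and at most $N^{\pi'}$ of them. If $A'$ is its chosen action, Lemma 1 gives

$$\mathrm E[U_{A'}\mid S]-c\le\mathrm E[f_{A'}\mid S]\le\max_i\mathrm E[U_i\mid S]+c\,\mathrm E[N^{\pi'}\mid S].$$

Taking expectations yields $D^{\pi'}-c\,\mathrm EN^{\pi'}-c\le D^{\pi_c}$. □

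## 5 Lower bounds for context-free search

### 5.1 Ladder games

We construct games in which a node must order two pieces of work, and only its ancestors know which piece is needed. The games have no chance nodes. A node's type describes its entire subgame and nothing else. Within a subgame, the only unknowns are the values of independent leaves.

Fix positive integers $L,n,b$, and put $\rho_j=(L+2)^{n-j}$. We define games $G_0,\dots,G_n$, where $G_j$ has value $\rho_j$ (*true*) or $0$ (*false*). The game $G_0$ is an **open leaf**, whose expansion reveals its value by producing a terminal child.

Given $G_j$, take independent copies $Z_0,\dots,Z_L$ of it. Take also an independent **gate** $\Gamma$ with values in $\{0,\rho_j\}$. The gates will be closed nodes in Section 5.3 and further copies of $G_j$ in Section 5.4. Writing $\rho=\rho_{j+1}$, the **ladder** consists of the nodes

$$C_0=\min(Z_0,\Gamma),\qquad C_i=\max\bigl(C_{i-1}-\rho,\ \min(Z_i,\rho)\bigr)\quad(1\le i\le L).$$

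The subtraction is a reward of $-\rho$ on the move. By induction on $i$,

$$C_i=\begin{cases}(L+2-i)\rho&\text{if }C_0\text{ is true},\\ \rho\cdot\mathbf 1\{Z_i\text{ is true}\}&\text{otherwise.}\end{cases}$$

A symbol $\omega_{j+1}\in\{0,\dots,L\}$ determines how the ladder is used.

- In a **shallow stage**, $\omega_{j+1}=i\ge1$ and $G_{j+1}=\min(C_i,\rho)$. This game is true if and only if $Z_i$ or $C_0$ is true.
- In a **deep stage**, $\omega_{j+1}=0$, and $G_{j+1}$ is the maximum of $0$ and $b$ independent copies of $C_L-\rho$. This game is true if and only if $C_0$ is true in one of the $b$ ladders.

The **plan** $\omega=(\omega_1,\dots,\omega_n)$ is shared by all copies. The types in a ladder built from $G_j$ depend only on $\omega_1,\dots,\omega_j$.

We will make $C_0$ much less likely to be true than $Z_i$. A shallow stage then depends almost entirely on $Z_i$, while a deep stage depends only on the bottoms of its ladders.

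Accordingly, we give each game a random **target** leaf. The target of $G_0$ is itself. In a shallow stage the target is that of $Z_i$. In a deep stage, choose uniformly one of the $b$ ladders, choose uniformly a child of its $C_0$ that is a copy of $G_j$, and take that copy's target. These choices are used only in the analysis and are hidden from the search.

### 5.2 The time to reach the target

If the nodes $C_i$ attend to $Z_i$ first, a deep stage wastes work on many copies of $G_j$. If they attend to $C_{i-1}$ first, a shallow stage wastes work on one copy. We balance these losses by making shallow stages much more frequent.

**Lemma 6.** *Let $\beta,\delta\in(0,1)$ and $K\ge1$. Put*

$$S=\lceil\beta^{-1}\log_2(1/\delta)\rceil,\qquad\eta=\frac{\delta\beta}{24S},\qquad n=\lceil K/\eta\rceil,$$

*and assume $\delta\sqrt L\ge4S$. Let the $\omega_j$ be independent, equal to $0$ with probability $\eta$ and otherwise uniform on $\{1,\dots,L\}$. Fix any SelectChild. Let $T_j\in[1,\infty]$ be the position, in the stream of $G_j$, of the simulation that expands its target. Then*

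$$\mathrm E\,T_n^{-\beta}\le\exp\bigl(-K(1-L^{-\beta/2})\bigr)+3\delta.$$

*Proof.* Write $\psi(t)=t^{-\beta}$, $\Psi_j=\mathrm E\psi(T_j)$ and $\kappa=1-L^{-\beta/2}$.

Consider one ladder built from $G_j$. Let $Z_0$ denote the child of $C_0$ that would be chosen for the target. Let $t_i$ be the time at which the stream of $Z_i$ expands its own target. Given $\omega_1,\dots,\omega_j$ and the shared seed, $t_0,\dots,t_L$ are independent copies of $T_j$.

For $i\ge1$, let $t_i'\ge t_i$ be the time at which the stream of $C_i$ expands the target of $Z_i$. Let $t_0'\ge t_0$ be the time at which the stream of $C_L$ expands the target of $Z_0$. Because the rule is context-free, these streams do not depend on $\omega_{j+1}$. Hence

$$\Psi_j-\Psi_{j+1}\ge\mathrm E\Delta,\qquad\Delta=\eta\bigl(\psi(t_0)-\psi(t_0')\bigr)+\frac{1-\eta}{L}\sum_{i=1}^L\bigl(\psi(t_i)-\psi(t_i')\bigr). \tag{5}$$

Every term of $\Delta$ is nonnegative.

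Call $i\ge1$ *early* if the stream of $C_i$ expands the target of $Z_i$ without having expanded that of $Z_0$. The simulations through $C_i$ always follow its stream, and the subtrees $Z_i$ are disjoint. Therefore

$$t_0'\ge\sum_{i\text{ early}}t_i,\qquad\text{and}\qquad t_i'\ge t_i+t_0\ \text{ if }i\text{ is not early}. \tag{6}$$

Divide $[1,2^S)$ into the $S$ bins $[2^s,2^{s+1})$, and put $a=\delta L/S\ge4\sqrt L$. Let $\mathcal G$ be the event that $t_0<2^S$ and at least $a$ of $t_1,\dots,t_L$ share its bin.

At most $S(a+1)$ of the indices $0,\dots,L$ lie in bins with fewer than $a+1$ members. By exchangeability, the probability that $t_0<2^S$ and $\mathcal G$ fails is at most $S(a+1)/(L+1)\le2\delta$. Also $\psi(t_0)\le\delta$ whenever $t_0\ge2^S$. Thus

$$\mathrm E[\psi(t_0)\mathbf 1_{\mathcal G}]\ge\Psi_j-3\delta. \tag{7}$$

On $\mathcal G$, one of two cases holds for the indices $i\ge1$ that share the bin of $t_0$.

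1. At least $a/2$ of them are early. Then (6) gives $t_0'\ge at_0/4\ge\sqrt L\,t_0$, so $\Delta\ge\eta\kappa\,\psi(t_0)$.
2. At least $a/2$ of them are not early. Each of these has $t_i'\ge\frac32t_i$ and $\psi(t_i)\ge\psi(t_0)/2$. Since $1-(2/3)^\beta\ge\beta/3$,
$$\Delta\ge\frac1{2L}\cdot\frac a2\cdot\frac\beta6\,\psi(t_0)=\eta\,\psi(t_0).$$

Combining these cases with (5) and (7) gives $\Psi_{j+1}-3\delta\le(1-\eta\kappa)(\Psi_j-3\delta)$. The result follows from $\Psi_0\le1$ and $\eta n\ge K$. □

Let $J$ be the number of deep stages. It is binomial with mean between $K$ and $K+1$, so $\mathrm P(J\le1.1K)\to1$ as $K\to\infty$. The models below draw the plan conditionally on $J\le1.1K$. To apply Lemma 6 to a policy for such a model, extend its SelectChild arbitrarily to the excluded plans. For large $K$, the conditioning multiplies probabilities by at most 2.

The target of a copy of $G_n$ cannot be expanded in fewer than $T_n$ computations. So for every context-free policy $\pi$ and every $\tau\ge1$, Markov's inequality gives

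$$\mathrm P(\pi\text{ expands the target})\le\frac{\mathrm EN^\pi}{\tau}+2\tau^\beta\Bigl(\exp\bigl(-K(1-L^{-\beta/2})\bigr)+3\delta\Bigr). \tag{8}$$

### 5.3 A nearly matching bound

**Theorem 2.** *For every sufficiently large $B$ there is a tree model with two actions, no chance nodes, $d\le B$ and $\log R=O(\log^6B)$, and a policy $\pi'$ using at most $B$ computations, such that every context-free policy $\pi$ with $D^\pi\ge D^{\pi'}-1/B$ has*

$$\mathrm EN^\pi\ge B^{\Omega(\log B/\log\log B)}.$$

*Proof.* Take

$$L=\lfloor\sqrt B\rfloor,\qquad K=\Bigl\lfloor\frac{\ln B}{24\ln\ln B}\Bigr\rfloor,\qquad\beta=\frac{20}{K\ln L},\qquad\delta=10^{-3},\qquad b=1.$$

Then $S=O(\ln^2B)$ and $n=O(\ln^5B)$, and Lemma 6 applies for large $B$. Let each open leaf be true with probability $1/2$. Let each gate be a closed node that is true with probability $\alpha=1/(10n)$. Put $\mu=\alpha^{2K}$. For large $B$ we have $\mu\ge(\ln B)^{-12K}\ge B^{-1/2}$.

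Expanding the first action node draws the plan. It makes $U_1$ the minimum of $G_n$ and a closed $\{0,1\}$-valued node of mean $\alpha^{2K-J}$. The second action has known utility $\mu/2$. The depth is at most $n(L+2)+3\le B$, and we may take $R=(L+2)^n$.

Consider the paths through the stages that enter $Z_0$ at each deep stage, and enter either $Z_0$ or the designated $Z_i$ at each shallow stage. Then $U_1=1$ if and only if some such path has a true open leaf and all of its closed nodes true, including the one at the top.

Give each path a weight equal to the probability that its closed nodes are all true. The target's path has weight $\mu$. The total weight is $\mu(1+\alpha)^{n-J}\le1.11\mu$. So if $x$ indicates that the target is true,

$$\mu x\le\mathrm E[U_1\mid\omega,\text{ all open leaves}]\le\mu x+0.11\mu. \tag{9}$$

Let $\pi'$ expand the path to the target and choose the first action if and only if $x=1$. By (9), $D^{\pi'}\ge0.75\mu$.

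Now put $\tau=2^{1/\beta}=B^{\Omega(\log B/\log\log B)}$, and let $\pi$ be context-free with $\mathrm EN^\pi\le\tau/100$. Here $K(1-L^{-\beta/2})=K(1-\exp(-10/K))\to10$. By (8), for large $B$ the policy expands the target with probability at most $0.03$.

Condition on the plan and apply Lemma 1 to $f_1=\mu x$ and $f_2=\mu/2$. Only the target has nonzero influence, namely $\mu/2$. Closed nodes are never observed, so averaging over plans and using (9) gives

$$D^\pi\le0.5\mu+0.03\cdot0.5\mu+0.11\mu<0.63\mu.$$

The gap $D^{\pi'}-D^\pi$ exceeds $0.12\mu$, which is more than $1/B$ for large $B$. □

To summarize, consider all tree models with $k,d\le B$ and $R\le2^B$, and all policies for them with at most $B$ expected computations. For each, take the infimum of the expected number of computations over context-free policies whose decision quality is at most $1/B$ lower. Let $\mathrm{Price}(B)$ be the supremum of these infima.

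**Corollary 1.** $B^{\Omega(\log B/\log\log B)}\le\mathrm{Price}(B)\le B^{O(\log B\,\log\log B)}$.

*Proof.* The lower bound is Theorem 2. For the upper bound, apply Theorem 1 with $c=1/(B(B+1))$. □

### 5.4 Fully observable games

Theorem 2 concerns small differences in utility, and its gates are hidden. Both features can be removed at the cost of a smaller exponent. The deep stages will now compute the "tribes" function of Ben-Or and Linial (1985), with tribes of size two.

**Theorem 3.** *There is a constant $a>0$ such that, for every sufficiently large $B$, some tree model has the following properties.*

1. *It has two actions, no chance nodes, $d\le B$ and $R\le2^B$, and all its closed nodes are terminal. The wrong action always loses utility $1/2$.*
2. *Some policy uses at most $B$ computations and chooses the better action with probability $1-o(1)$.*
3. *Every context-free policy with $\mathrm EN^\pi\le B^{a\sqrt{\log B}}$ chooses the better action with probability at most $1/2+o(1)$.*

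*Proof.* For a large integer $K$, take

$$L=2^{K^2},\qquad\beta=5/\ln L,\qquad\delta=\exp(-K),\qquad b=100^K.$$

Then $S=O(K^3)$ and $n=O(K^6\exp K)$, and Lemma 6 applies. Let each gate be a further copy of $G_j$.

The function $\phi(p)=1-(1-p^2)^b$ satisfies $\phi(1/b)\le1/b$ and $\phi(2/b)\ge2/b$. It therefore has a fixed point $\mu\in[1/b,2/b]$. Let each open leaf be true with probability $\mu$.

Expanding the first action node draws the plan and makes $U_1$ the maximum of $b'=\lceil(\ln2)/\mu\rceil\le b$ copies of $G_n$. Let $U_2=1/2$.

*The game is close to a small formula.* Define a Boolean formula $F_j$ in the same way as the truth value of $G_j$, but omitting $C_0$ from every shallow stage. Then $F_j$ implies $G_j$, and $\mathrm P(F_j)=\mu$ for every $j$. Fix the plan and let $\epsilon_j=\mathrm P(G_j\text{ is true})-\mu$. As long as $\epsilon_j\le\mu$,

$$\epsilon_{j+1}\le\begin{cases}\epsilon_j+4\mu^2&\text{at a shallow stage},\\ b\bigl((\mu+\epsilon_j)^2-\mu^2\bigr)\le6\epsilon_j&\text{at a deep stage}.\end{cases}$$

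Since $\epsilon_0=0$, induction gives $\epsilon_j/\mu\le4n\mu\,6^{1.1K}$. This bound is $o(1)$, because $6^{1.1}\exp(1)<100$, so the condition $\epsilon_j\le\mu$ holds throughout.

Let $F$ be the disjunction of the $b'$ copies of $F_n$. Uniformly over the plans,

$$\mathrm P(U_1\ne F)\le b\,\epsilon_n=o(1)\qquad\text{and}\qquad\mathrm P(F=1)=\tfrac12+o(1).$$

*An unrestricted policy succeeds.* The formula $F$ has $b'(2b)^J=2^{O(K^2)}$ leaves, and the depth of the game is at most $n(L+2)+3=2^{O(K^2)}$. A policy can expand these leaves and their ancestors, and then choose the first action if and only if $F=1$. It uses $2^{O(K^2)}$ computations and errs with probability $o(1)$. Also $\log R=2^{O(K)}$. So claims 1 and 2 hold with $K=\lfloor\sqrt{\log B}/C\rfloor$ for a suitable constant $C$.

*Context-free policies fail.* Put $\tau=L^{K/50}$, so that $\tau^\beta=\exp(K/10)$. Suppose that $\pi$ is context-free with

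$$\mathrm EN^\pi\le\sqrt\tau=2^{K^3/100}=B^{\Omega(\sqrt{\log B})}.$$

Choose one of the $b'$ copies of $G_n$ uniformly and take its target. Given the plan, this is a uniformly random leaf of $F$, independent of the search. Since $1-L^{-\beta/2}>0.9$, inequality (8) shows that it is expanded with probability $O(\exp(-0.8K))$.

By symmetry, all leaves of $F$ have the same influence on $F$. Resampling a leaf changes it with probability at most $2\mu$. The change survives each deep stage with probability $\mu(1-\mu^2)^{b-1}$. This probability is at most $1/b$, because $b\mu^2(1-\mu^2)^{b-1}\le\phi(\mu)=\mu$. The total influence is therefore at most

$$b'(2b)^J\cdot2\mu\cdot b^{-J}\le4\cdot2^{1.1K}.$$

Condition on the plan, apply Lemma 1 to $f_1=F$ and $f_2=1/2$, and average over plans. Since $1.1\ln2<0.8$,

$$D^\pi\le\tfrac12+o(1)+O\bigl(2^{1.1K}\exp(-0.8K)\bigr)=\tfrac12+o(1).$$

But $\mathrm E\max(U_1,U_2)=3/4+o(1)$, and each wrong choice loses exactly $1/2$. So $\pi$ chooses wrongly with probability at least $1/2-o(1)$. □

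The probability of choosing the better action does not depend on the scale of the payoffs. Claims 2 and 3 therefore also hold after dividing by $R$, when all node values lie in $[0,1]$.

Before this rescaling, the theorem can be read in terms of the regret of Hay and Russell (2011), which here is $\mathrm E\max_iU_i-D^\pi+c\,\mathrm EN^\pi$. At cost $c=B^{-2}$ the optimal regret is $o(1)$. Every context-free policy has regret at least $1/4-o(1)$, even at the much smaller cost $B^{-a\sqrt{\log B}}$.

## 6 Prospects for MCTS

Hay and Russell suggested two ways to improve MCTS: replacing the selection rule inside UCT, and learning a metalevel policy with a recursive function approximator. The lower bounds limit the first approach whatever rule is used. They limit the second whenever selection below the root depends only on information passed up the tree. A method that is within a polynomial of optimal on all tree models must let information from outside a subtree affect the search inside it. On the other hand, Theorem 1 shows that a context-free rule can avoid any loss that is exponential in the depth.

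Three questions remain.

- *Bounded stakes.* Theorem 2 uses interior values much larger than the utilities at the root. If all node values lie in $[0,1]$ and an additive loss of $1/B$ is allowed, Theorem 1 still applies, but we do not know whether the price is polynomial.
- *Single-agent planning.* The ladder needs min nodes. For Markov decision processes, which have only max and chance nodes, we have proved only the upper bound.
- *Practical rules.* Algorithm 2 has very large constants, and we have not charged for finding witnesses. Its principle, that all nodes should serve their possible contexts in one common order, may be usable with a much smaller family of contexts.
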